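# Contractivity of Regularized Model Predictive Control via Strong Convexity and an Explicit Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shima, Gokhale, Davydov, and Bullo gave linear matrix inequalities (LMIs) that certify closed-loop contractivity of linear model predictive control (MPC) for three classes of regularizers. This note gives a short, self-contained proof of their four main theorems, under the original hypotheses. Two observations shorten the argument, both for a nominal cost with positive definite Hessian. First, the strict LMI for Lipschitz-gradient regularizers forces the MPC objective to be strongly convex, which settles well-posedness. Second, if the nominal closed loop is stable and the regularizer's gradient has a small enough Lipschitz constant, one explicit matrix solves both LMIs for smooth regularizers, at any prescribed contraction factor above the nominal spectral radius.

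## I. Introduction

### A. Context and motivation

A regularizer is a term added to the quadratic cost of an MPC scheme, for example to enforce input bounds or to favor sparse inputs. It generally makes the feedback nonlinear, so the closed loop needs a stability certificate.

Shima, Gokhale, Davydov, and Bullo [1] supply such certificates. Their Theorems 1–4 make three kinds of assertion:

- *Sufficiency:* for each class of regularizers, an LMI implies that the well-posed closed loop is contracting.
- *Feasibility:* for the two smooth classes, the LMI has a solution if the nominal loop is stable and the regularizer is weak enough.
- *Well-posedness:* for the possibly nonconvex class, the strict LMI implies that the optimal control problem has one minimizer and no other stationary point.

The last two assume a positive definite nominal Hessian, and they account for most of the proof in [1]. They are the parts that this note proves differently.

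### B. Literature review

Primbs [2] obtained stability tests for MPC from quadratic constraints implied by the optimality conditions. Heath and Wills [3] constructed Zames–Falb multipliers for input-constrained MPC, and Heath and Li [4] improved them for stagewise constraints. Incremental multipliers were studied by D'Alto and Corless [5]; see [6] for contractivity LMIs for Lur'e systems. Revay, Wang, and Manchester [7] used one LMI to obtain both contractivity and well-posedness of an implicit model.

The closest work is [1], from which the setting, the LMIs, and the theorems are taken. A sequel [8] treats dynamic multipliers and refers back to [1] for well-posedness. I know of no other proof of these theorems.

The tools used here are classical. The sufficiency step is the easy direction of the S-procedure [9], as in [1]. The certificate is a weighted observability Gramian, used in a small-gain estimate. The convexity argument adapts to nonlinear gradients the Lyapunov-equation proof that the matrix square root is monotone [10, Ch. 1].

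### C. Contributions

The first contribution is that the strict LMI for Lipschitz-gradient regularizers implies strong convexity of the objective when the nominal Hessian is positive definite (Proposition 1). The proof differentiates one scalar function. It replaces the auxiliary matrix inequality and the maximal monotone operator theory used in [1].

The second contribution is an explicit solution of both smooth LMIs for a stable nominal loop, with an explicit range of Lipschitz constants (Proposition 2). The triangle and Cauchy–Schwarz inequalities verify one LMI, and completing a square gives the other. No Schur complement or small-parameter limit is needed.

With two textbook facts about convex functions, also proved below, these propositions yield Theorems 1–4 of [1]. The auxiliary results of [1] on general implicit Lur'e systems are neither used nor reproved.

### D. Organization

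Sections II and III fix the background and the problem. Section IV proves the two propositions, Section V states the theorems, and Section VI gives a sharpness example. Appendix I deduces the theorems, and Appendix II compares the argument with that of [1].

### E. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\|v\|_P^2=v^\top Pv$ for $P\succ0$. Vertical stacking is written $[a;b]$. The spectral radius is $\rho(\cdot)$, and a matrix is Schur if its spectral radius is less than $1$. For two instances of a quantity $v$, write $\Delta v=v^{(1)}-v^{(2)}$.

## II. Preliminaries

### A. Contractivity

**Definition 1.** The system $x(t+1)=f_t(x(t))$ is *strongly contracting* with factor $\eta\in(0,1)$ in the norm $\|\cdot\|_P$ if
$$\|f_t(x^{(1)})-f_t(x^{(2)})\|_P\le\eta\|\Delta x\|_P$$
for all $t$, $x^{(1)}$, and $x^{(2)}$.

### B. Two facts from convex analysis

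We abbreviate "convex, closed, and proper" to CCP. A function is $L$-smooth, with $L>0$, if its gradient is $L$-Lipschitz. The relation $g\in\partial f(u)$ means that $f(v)\ge f(u)+g^\top(v-u)$ for all $v$. The following facts are standard; see [11, Theorem 2.1.5] for the smooth case of ii).

**Lemma 1.** Let $f$ be CCP.

i) If $p$ is a quadratic function with positive definite Hessian, then $p+f$ has exactly one minimizer $u$, and $-\nabla p(u)\in\partial f(u)$.

ii) If $g^{(i)}\in\partial f(u^{(i)})$ for $i=1,2$, then $\Delta u^\top\Delta g\ge0$. If $f$ is also $L$-smooth, then $\Delta u^\top\Delta g\ge\|\Delta g\|^2/L$.

*Proof.* i) Since $f$ has an affine minorant, $p+f$ is coercive. It is also closed, proper, and strictly convex, so it has exactly one minimizer $u$. For $\tau\in(0,1)$, comparison with $u+\tau(v-u)$ gives
$$0\le\tau\big(\nabla p(u)^\top(v-u)+f(v)-f(u)\big)+O(\tau^2).$$
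Divide by $\tau$ and let $\tau\to0$.

ii) The first claim is the sum of the two subgradient inequalities. In the smooth case $g^{(i)}=\nabla f(u^{(i)})$, and for every $w$,
$$f(u^{(2)})+g^{(2)\top}(w-u^{(2)})\le f(w)\le f(u^{(1)})+g^{(1)\top}(w-u^{(1)})+\tfrac L2\|w-u^{(1)}\|^2 .$$
The choice $w=u^{(1)}-\Delta g/L$ gives $f(u^{(1)})-f(u^{(2)})\ge g^{(2)\top}\Delta u+\|\Delta g\|^2/(2L)$. Exchange the indices and add. ∎

## III. Problem Setup: Regularized MPC

The plant is $x(t+1)=Ax(t)+Bu(t)$, with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Fix a horizon $H$. Starting from $x_1=x$, an input sequence $U=[u_1;\dots;u_H]$ produces the predicted states
$$X=[x_2;\dots;x_{H+1}]=\bar Ax+\bar BU.$$
Here $\bar A=[A;\dots;A^H]$, and the $(i,j)$ block of $\bar B$ is $A^{i-j}B$ for $i\ge j$ and zero otherwise.

Let $Q$, $R$, and $Q_{\rm f}$ be the symmetric state, input, and terminal weights, and put
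$$\bar Q=\operatorname{diag}(Q,\dots,Q,Q_{\rm f}),\qquad C=\bar B^\top\bar Q\bar A,\qquad D=I_H\otimes R+\bar B^\top\bar Q\bar B .$$
Up to terms independent of $U$, the optimal control problem (OCP) at state $x$ and time $t$ is to minimize
$$J(U)=U^\top Cx+\tfrac12U^\top DU+V_{\rm reg}(\bar Ax+\bar BU,U,t).\tag{1}$$
The controller applies the first block $\Pi_1U$ of the minimizer, where $\Pi_1=[I_m\ \ 0]$. The assumptions below are numbered as in [1].

**Assumption 1.** $D\succ0$.

Under Assumption 1 and with $V_{\rm reg}=0$, the minimizer is $Kx$ and the closed-loop matrix is $A_{\rm nom}$, where
$$K=-D^{-1}C,\qquad A_{\rm nom}=A+B\Pi_1K.$$

### A. Case 1: Convex smooth regularizers

**Assumption 2.** $V_{\rm reg}=\sum_{h=1}^H\ell_{\rm reg}(u_h,t+h)$, and every $\ell_{\rm reg}(\cdot,t)$ is convex and $L$-smooth.

### B. Case 2: CCP regularizers

**Assumption 3.** $V_{\rm reg}=\sum_{h=1}^H\ell_{\rm reg}(u_h,t+h)$, and every $\ell_{\rm reg}(\cdot,t)$ is CCP.

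### C. Case 3: Lipschitz-gradient regularizers

**Assumption 4.** For every $x$ and $t$, the function $J$ has exactly one minimizer, which is its only stationary point.

**Assumption 5.** $V_{\rm reg}$ is differentiable in $(X,U)$, and for every $t$ the map
$$\psi_t(X,U)=\nabla_UV_{\rm reg}(X,U,t)+\bar B^\top\nabla_XV_{\rm reg}(X,U,t)$$
is $L$-Lipschitz in $[X;U]$.

In this case the chain rule gives
$$\nabla J(U)=Cx+DU+\psi_t(\bar Ax+\bar BU,U).\tag{2}$$

## IV. Methods: Strong Convexity and an Explicit Certificate

### A. The LMIs as scalar inequalities

Let $P\succ0$, $\eta\in(0,1)$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_H)\otimes I_m$. Set
$$\mathcal S=\begin{bmatrix}A^\top PA-\eta^2P&A^\top PB\Pi_1\\ \Pi_1^\top B^\top PA&\Pi_1^\top B^\top PB\Pi_1\end{bmatrix},\quad T=\begin{bmatrix}0&I\\-C&-D\end{bmatrix},\quad \hat T=\begin{bmatrix}\bar A&\bar B\\0&I\\-C&-D\end{bmatrix}.$$
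The LMIs of [1] for Cases 1, 2, and 3 are
$$\mathcal S+T^\top\begin{bmatrix}0&\Lambda\\ \Lambda&-\frac2L\Lambda\end{bmatrix}T\preceq0,\tag{L1}$$
$$\mathcal S+T^\top\begin{bmatrix}0&\Lambda\\ \Lambda&0\end{bmatrix}T\preceq0,\tag{L2}$$
$$\mathcal S+\hat T^\top\begin{bmatrix}I_{Hn+Hm}&0\\0&-\gamma I_{Hm}\end{bmatrix}\hat T\preceq0,\qquad\gamma=L^{-2}.\tag{L3}$$

To any pair $(x,U)$, optimal or not, attach the vectors
$$x^+=Ax+B\Pi_1U,\qquad X=\bar Ax+\bar BU,\qquad g=[g_1;\dots;g_H]=-Cx-DU.\tag{3}$$
Evaluating the quadratic forms at $[x;U]$ shows that the $j$th LMI is equivalent to
$$\|x^+\|_P^2+\sigma_j(x,U)\le\eta^2\|x\|_P^2\qquad\text{for all }(x,U),\tag{4}$$
where
$$\sigma_1=2\sum_{h=1}^H\lambda_h\Big(u_h^\top g_h-\frac{\|g_h\|^2}L\Big),\qquad \sigma_2=2\sum_{h=1}^H\lambda_hu_h^\top g_h,\qquad \sigma_3=\|X\|^2+\|U\|^2-\frac{\|g\|^2}{L^2}.$$
The LMI holds strictly exactly when (4) is strict for all $(x,U)\ne0$.

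### B. Strong convexity from the LMI

**Proposition 1 (Strong convexity).** Suppose that Assumptions 1 and 5 hold and that (L3) holds strictly. Let $G=[\bar B;I_{Hm}]$ and $q=L\|GD^{-1}\|$. Then $q<1$, and for all $x$, $t$, $U$, and $W$,
$$J(U+W)\ge J(U)+\nabla J(U)^\top W+\frac{1-q}2\|W\|_D^2.\tag{5}$$

*Proof.* At $x=0$, the strict form of (4) gives $L\|GU\|<\|DU\|$ for all $U\ne0$. Hence $q<1$. By (2), for every $w$,
$$\nabla J(U+w)-\nabla J(U)=Dw+e(w),\qquad\|e(w)\|\le L\|Gw\|\le q\|Dw\|.$$
This bound controls the slope of $J$ in the direction $Dw$. We therefore travel from $U+W$ to $U$ along $U+w(\tau)$, where $w(\tau)=\exp(-\tau D)W$. Then $\dot w=-Dw$, and $w(\tau)\to0$ because $D\succ0$. The function
$$\varphi(\tau)=J(U+w(\tau))-\nabla J(U)^\top w(\tau)-\frac{1-q}2\|w(\tau)\|_D^2$$
satisfies
$$\dot\varphi=-(Dw+e(w))^\top Dw+(1-q)\|Dw\|^2=-e(w)^\top Dw-q\|Dw\|^2\le0 .$$
Thus $\varphi(0)\ge\lim_{\tau\to\infty}\varphi(\tau)=J(U)$, which is (5). ∎

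### C. One certificate for both smooth cases

Suppose that Assumption 1 holds and that $\rho(A_{\rm nom})<\eta<1$. Choose $r\in(\rho(A_{\rm nom}),\eta)$ and define
$$Z=[\bar A+\bar BK;\,K],\qquad P=\sum_{k=0}^\infty r^{-2k-2}(A_{\rm nom}^k)^\top(I+Z^\top Z)A_{\rm nom}^k .\tag{6}$$
The series converges because $r>\rho(A_{\rm nom})$, and its first term shows that $P\succ0$. Using (3), define a seminorm $N$ and two positive constants by
$$N(x,U)^2=\|x^+\|_P^2+\|X\|^2+\|U\|^2,\qquad c=\max_{\|v\|=1}N(0,D^{-1}v),\qquad L_0=\frac{\sqrt{1-r^2/\eta^2}}{c}.\tag{7}$$

**Proposition 2 (Explicit certificate).** In this setting, let $0<L<L_0$. Then the matrix $P$ in (6) satisfies (L3) strictly. With $\lambda_1=\dots=\lambda_H=1/L$, it also satisfies (L1) strictly.

*Proof.* By (6), $r^2P=I+Z^\top Z+A_{\rm nom}^\top PA_{\rm nom}$. Therefore
$$N(x,Kx)^2=\|A_{\rm nom}x\|_P^2+\|Zx\|^2\le r^2\|x\|_P^2 .$$
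Every pair splits as $(x,U)=(x,Kx)-(0,D^{-1}g)$. The triangle and Cauchy–Schwarz inequalities give
$$N(x,U)^2\le\big(r\|x\|_P+c\|g\|\big)^2\le\Big(\frac{r^2}{\eta^2}+c^2L^2\Big)\Big(\eta^2\|x\|_P^2+\frac{\|g\|^2}{L^2}\Big).$$
On the right, the first factor is less than $1$, and the second is positive for $(x,U)\ne0$. This proves the strict form of (4) for $j=3$. When every $\lambda_h$ equals $1/L$,
$$\sigma_3-\sigma_1=\|X\|^2+\|U-g/L\|^2\ge0,$$
so the strict form for $j=1$ follows. ∎

## V. Main Results: Contractivity of Regularized MPC

The following are Theorems 1–4 of [1], with explicit feasibility statements and with strong convexity added to Theorem 4. Throughout, $\eta\in(0,1)$, and contractivity refers to the norm $\|\cdot\|_P$. The proofs are in Appendix I.

### A. Case 1: Convex smooth regularizers

**Theorem 1.** Let Assumptions 1 and 2 hold.

i) If (L1) holds for some $P\succ0$ and $\lambda_1,\dots,\lambda_H\ge0$, then the closed loop is strongly contracting with factor $\eta$.

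ii) If $A_{\rm nom}$ is Schur and $\eta>\rho(A_{\rm nom})$, then (L1) has such a solution for every $L\in(0,L_0)$, where $L_0$ is given by (7).

### B. Case 2: CCP regularizers

**Theorem 2.** Let Assumptions 1 and 3 hold. If (L2) holds for some $P\succ0$ and $\lambda_1,\dots,\lambda_H\ge0$, then the closed loop is strongly contracting with factor $\eta$.

### C. Case 3: Lipschitz-gradient regularizers

**Theorem 3.** Let Assumptions 4 and 5 hold. If (L3) holds for some $P\succ0$, then the closed loop is strongly contracting with factor $\eta$.

**Theorem 4.** Let Assumption 1 hold.

i) If $A_{\rm nom}$ is Schur and $\eta>\rho(A_{\rm nom})$, then the matrix $P$ in (6) satisfies (L3) strictly for every $\gamma>L_0^{-2}$.

ii) Let $P\succ0$ and $\gamma>0$ be any strict solution of (L3), and let the regularizer satisfy Assumption 5 with $L=\gamma^{-1/2}$. Then $J$ is strongly convex for every $x$ and $t$, and Assumption 4 holds.

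## VI. Case Study: Sharpness of the Convexity Bound

This example is not needed for the proofs. Take $n=m=1$, $H=2$, $A=0$, $B=R=Q_{\rm f}=1$, and $Q=2$. Then $\bar A=0$, $\bar B=I_2$, $C=0$, and $D=\operatorname{diag}(3,2)$. For $\theta\in(0,1]$, the concave regularizer $V_{\rm reg}=-\frac\theta2(x_3^2+u_2^2)$ gives
$$L=\sqrt2\,\theta,\qquad q=\theta,\qquad J(U)=\tfrac32u_1^2+(1-\theta)u_2^2 .$$
With $P=1$, the quadratic form of (L3) is
$$-\eta^2x^2+\Big(3-\frac9{2\theta^2}\Big)u_1^2+\Big(2-\frac2{\theta^2}\Big)u_2^2 .$$

For $\theta<1$ the LMI is strict, and (5) is an equality at $W=[0;1]$. Hence the constant in (5) cannot be improved in general. For $\theta=1$ the LMI holds non-strictly, and $J$ has a whole line of minimizers. Hence strictness cannot be dropped from Theorem 4 ii).

## VII. Conclusion

The main theorems of [1] follow from the scalar inequality (4) by elementary estimates. The proof also shows what the Lipschitz-gradient test covers. When $D\succ0$, its strict form admits nonconvex regularizers, but only those that leave the whole objective strongly convex.

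## Appendix I. Proof of Theorems 1–4

### A. Sufficiency: Theorems 1 i), 2, and 3

The OCP has a unique minimizer, by Lemma 1 i) in Cases 1 and 2 and by Assumption 4 in Case 3. Fix $t$ and two states $x^{(1)},x^{(2)}$, and let $U^{(1)},U^{(2)}$ be their minimizers. The vectors in (3) are linear in $(x,U)$, so their values at $(\Delta x,\Delta U)$ are $\Delta x^+$, $\Delta X$, and $\Delta g$. By (4), contractivity in Case $j$ follows once $\sigma_j(\Delta x,\Delta U)\ge0$.

In Cases 1 and 2, the block $u_h^{(i)}$ minimizes (1) when the other blocks are held at their optimal values. Lemma 1 i) gives $g_h^{(i)}\in\partial_u\ell_{\rm reg}(u_h^{(i)},t+h)$. By Lemma 1 ii), every summand of $\sigma_j(\Delta x,\Delta U)$ is nonnegative.

In Case 3, stationarity and (2) give $g^{(i)}=\psi_t(X^{(i)},U^{(i)})$. Then $\sigma_3(\Delta x,\Delta U)\ge0$ is exactly the Lipschitz bound in Assumption 5. ∎

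### B. Feasibility: Theorems 1 ii) and 4 i)

These are the two assertions of Proposition 2. ∎

### C. Well-posedness: Theorem 4 ii)

Proposition 1 gives (5), which is strong convexity. Taking $U=0$ in (5) shows that the continuous function $J$ is coercive, so it has a minimizer, and this minimizer is stationary. At any stationary point $U$, inequality (5) gives $J(U+W)>J(U)$ for all $W\ne0$. Hence the minimizer is unique and is the only stationary point. ∎

## Appendix II. Comparison with the Original Proof

The proof in [1] passes through nine auxiliary statements, listed below with their original numbers.

| Assertion | Route in [1] | Route here |
|---|---|---|
| Sufficiency | Multipliers for the stages, the horizon, and the solution map, then the S-procedure (Lemmas 2, 3, 7, Proposition 1, Corollary 1) | The same principle, applied once by substituting increments into (4) |
| Feasibility | Rescaled multipliers, a congruence, a Schur complement, and a small-parameter argument, followed by a rescaling for each case (Lemma 4, Proposition 2) | One explicit matrix, one norm estimate, and one completed square |
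| Well-posedness in Case 3 | A second matrix inequality, strong monotonicity in a constructed metric, and solvability of maximal monotone equations (Lemma 6, Proposition 3) | One derivative along $\exp(-\tau D)W$ |

The last row also differs in what it establishes. Proposition 3 of [1] shows that the stationarity equation has exactly one solution. Assumption 4 further requires this solution to be a global minimizer, a step that [1] leaves implicit. Inequality (5) gives both conclusions at once.
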